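# Turn-Rate Limits for Safe Range-Only Circumnavigation with Unmeasured Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unicycle must settle on a circle around a stationary target without leaving an annulus $r_i<r<r_o$, from a given initial range and every initial heading. Singh and Jain solved this problem using the range and the forward speed, and left open whether a prescribed turn-rate bound can be respected. We study the least such bound when the range is measured exactly and the speed is an unmeasured continuous function with values in $[v_{\min},v_{\max}]$. For every annulus we prove a closed-form lower bound valid for all causal controllers. For $r_o\le 3r_i$, a switching controller shows that this bound is the exact threshold when $v_{\max}\ge2v_{\min}$, and is within a factor $10/9$ of it otherwise. For these annuli, an exact speed measurement recovers the full-state threshold, whereas a relative speed uncertainty $\varepsilon$ raises the threshold by order $\sqrt\varepsilon$. We determine the sharp constant in this square-root law.

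## I. Introduction

A robot that monitors a dangerous target must keep its distance while staying within sensing range. Singh and Jain [1] meet both requirements from every initial heading, using a barrier Lyapunov function and a filter driven by the range. Their result has two limitations. The turn rate is not subject to a prescribed bound, which they leave for future work. The control is also proportional to the time-varying speed, so the speed must be known. We show that these limitations are linked: uncertainty in the speed must be paid for in turn rate.

Earlier range-based designs fall into two groups. The first achieves convergence at a known constant speed [2]–[4]. In particular, [4] gives the turn rate needed to hold an orbit once it is reached. The second adds safety, using range and range rate [5] or a filtered range [1]. The recent design [6] combines an annulus, range-only sensing and input limits. It controls and measures the speed, and assumes that the initial sense of rotation about the target is known. Separately, local observability of a unicycle with unknown speed is studied in [7].

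To our knowledge, these works do not determine the turn rate needed for safety from every heading. The difficulty is that the range does not reveal the side on which the target lies. At a known speed, an arbitrarily short turn settles the question. At an unknown speed, the effect of a turn can be mistaken for a change of speed, and clearance is lost meanwhile.

- *Summary of Contributions:* Let $\rho=r(0)$, $\lambda=v_{\min}/v_{\max}$, $\mu=\sqrt{1-\lambda^2}$, and
$$\Phi(m)=2v_{\max}\max\left\{\frac{r_i+m\rho}{\rho^2-r_i^2},\ \frac{r_o+m\rho}{r_o^2-\rho^2}\right\}.\tag{1}$$
The infimum $\omega^*$ of feasible turn-rate bounds always satisfies $\omega^*\ge\Phi(\mu)$. If $r_o\le3r_i$, as in the example of [1], then
$$\begin{aligned}
\omega^*&=\Phi(\mu)&&\text{for }\lambda\le\tfrac12\text{ and for }\lambda=1,\\
\omega^*&\le\Phi(10\mu/9)&&\text{for all }\lambda,\\
\omega^*&=\Phi\big((3/\sqrt8+o(1))\mu\big)&&\text{as }\lambda\to1.
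\end{aligned}$$
- *Main Features:* (a) The lower bounds allow any memory and discontinuous control. (b) The bound $\Phi(\mu)$ comes from one range signal that defeats every controller. (c) The matching controller reverses its turn at most once before the range stops approaching the boundary.

*Preliminaries:* The body-frame description and the change of time scale follow [1]. Measuring safety by extreme turning circles is classical [8], as is tracking all states consistent with the data [9]. We use the comparison principle for scalar differential equations, and the fact that an integrable Lipschitz function on $[0,\infty)$ tends to zero. We write $u_+=\max\{u,0\}$.

## II. System Model, Problem Description and Solution Methodology

### A. System Model and Problem Description

The robot has forward speed $v$ and turn rate $\omega$. Let $(x,y)$ be the position of the target in the robot's frame, with $x$ pointing forward and $y$ to the left. With $r^2=x^2+y^2$,
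$$\dot x=-v+\omega y,\qquad \dot y=-\omega x,\qquad r\dot r=-vx.\tag{2}$$
Fix radii $0<r_i<d<r_o$ and an initial range $\rho\in(r_i,r_o)$.

**Assumption 1.** The speed is continuous and satisfies $0<v_{\min}\le v(t)\le v_{\max}$. Only these two bounds are known. No bound on acceleration is imposed.

A *range-only controller with bound $\bar\omega$* is a causal map from $C^1$ range records in $(r_i,r_o)$ to measurable inputs with $|\omega|\le\bar\omega$. It may use the entire past record, including its derivative. A *run* is a solution of (2) whose input is the controller's response to its range. We require that runs can be started, and continued under any admissible continuation of the speed, for as long as they stay in the annulus.

**Problem 1.** Find a range-only controller with bound $\bar\omega$ such that, for every initial heading and every admissible speed, all runs satisfy $r_i<r(t)<r_o$ for $t\ge0$ and $r(t)\to d$.

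Let $\omega^*$ be the infimum of the bounds for which Problem 1 is solvable. Our matching results use the following condition.

**Assumption 2.** $\Phi(0)\ge v_{\max}/r_i$.

This holds in any annulus when $\rho$ is close enough to a boundary. It also holds for every $\rho$ when $r_o\le3r_i$. Indeed, the larger of two fractions is at least their mediant, so $\Phi(0)\ge2v_{\max}/(r_o-r_i)$.

### B. Solution Methodology

In the analysis we choose units so that $v_{\max}=\bar\omega=1$. Consider an initial time interval on which $\dot r$ has constant sign $\sigma=\pm1$. Put
$$X=|x|,\qquad Y=\sigma y,\qquad W=\frac{\sigma(r^2-\rho^2)}2,\qquad w=\dot W=r|\dot r|.$$
Then (2) gives
$$\dot Y=\omega X,\qquad X=\sqrt{r^2-Y^2},\qquad w=vX.\tag{3}$$
The controller knows $r$, $W$, $w$ and $\omega$. Call a solution of $\dot Y=\omega\sqrt{r^2-Y^2}$ *consistent* on $[0,s]$ if
$$\lambda X\le w\le X\quad\text{on }[0,s].\tag{4}$$
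The true motion is consistent. Conversely, each consistent solution gives a solution $(-\sigma X,\sigma Y)$ of (2), with the observed range and the admissible speed $w/X$.

Define the *costs* of turning left and right by $J_L=W-Y$ and $J_R=W+Y$. Up to sign and a constant, these are half the squared distances from the target to the centres of the two unit turning circles. They satisfy
$$\dot J_L=(v-\omega)X,\qquad \dot J_R=(v+\omega)X.\tag{5}$$
The *budgets* for inward and outward motion are
$$M_{-1}=\frac{\rho^2-r_i^2}2-r_i,\qquad M_{1}=\frac{r_o^2-\rho^2}2-r_o.$$
By (1), $\bar\omega-\Phi(m)$ has the same sign as $\min_\sigma M_\sigma-m\rho$.

**Lemma 1.** *Suppose that $\dot r$ has sign $\sigma$ on $[0,T)$.*

*(a) If the robot reaches the boundary at time $T$, then both costs are at least $M_\sigma$ at that time.*

*(b) Suppose that $\dot r(T)$ also has sign $\sigma$, and both costs at $T$ are at least $m$, where $m\ge0$ and $m>M_\sigma$. If $v=1$ afterwards, the robot leaves the annulus under every input with $|\omega|\le1$.*

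*Proof.* Both costs are at least $W-r$, which equals $M_\sigma$ on the boundary. This proves (a).

For (b), suppose that the robot stays inside. By (5), both costs are nondecreasing while $X>0$, so $W-|Y|\ge m$. Either $X$ reaches zero, or it tends to zero because it is Lipschitz and $\dot W=X$ is integrable. At that time, or in the limit, $|Y|=r$ and hence $W-r\ge m$.

For $\sigma=-1$, however, $W-r\le M_{-1}$ on $[r_i,\rho]$. For $\sigma=1$, the function $W-r$ is convex in $r\in[\rho,r_o]$, with endpoint values $-\rho$ and $M_1$. Both cases contradict $W-r\ge m$. ∎

## III. Lower Bound and Controller Design

### A. A Range Signal That Defeats Every Controller

We use the range record of a robot that travels at full speed and turns the wrong way. Whatever the controller does in response, some heading and speed explain the same record and end with the robot facing the boundary.

**Theorem 1.** *Under Assumption 1, $\omega^*\ge\Phi(\mu)$. More precisely, if $\bar\omega<\Phi(\mu)$, every range-only controller with bound $\bar\omega$ has a run that leaves the annulus.*

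*Proof.* Choose $\sigma$ with $M_\sigma<\mu\rho$. If $M_\sigma<0$, start with $Y=0$ and $v=1$, and apply Lemma 1(b) with $m=T=0$.

Otherwise choose $m\in(M_\sigma,\mu\rho]$ with $m<M_\sigma+r_i$. Define a record by $W(0)=0$ and
$$r^2=\rho^2+2\sigma W,\qquad a=m-W,\qquad \dot W=\sqrt{r^2-a^2}.$$
For $0\le W\le m$, this range lies strictly inside the annulus. The function $a^2-\mu^2r^2$ is convex in $W$ and nonpositive at $W=0$ and $W=m$. Thus $a\le\mu r$ and $w\ge\lambda r$. In particular, $W$ reaches $m$ at a finite time $T$.

Let $\omega$ be the controller's response to this record. Solve $\dot Y=\omega\sqrt{r^2-Y^2}$ backward from $Y(T)=0$. The functions $a$ and $-a$ solve the same equation with inputs $-1$ and $1$, and both vanish at $T$. Comparison gives $|Y|\le a$ on $[0,T]$. Therefore
$$w\le X\le r\le w/\lambda,$$
so $Y$ is consistent and defines a run.

At time $T$ this run has $v=1$ and $J_L=J_R=m$. Continue it with $v=1$ and apply Lemma 1(b). ∎

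**Remark 1.** In [1] the speed is $C^1$. The speed constructed above is Lipschitz, and it is $C^1$ whenever the response $\omega$ is continuous. At the junction this follows from $1-v^2=(a^2-Y^2)/X^2=O((T-t)^2)$. Hence, for controllers with continuous output, Theorem 1 also holds within the speed class of [1].

### B. Controller Design

The controller turns left until it can certify that turning right is safe. If turning left is unsafe, the next lemma ensures that this certificate arrives in time.

**Lemma 2.** *Let $0\le\nu\le1$ and $\rho^2>2\nu\rho+3$. Assume one of the following:*

*(i) $\nu=\kappa\mu$, where $\kappa>1$ and $g=\kappa+\sqrt{\kappa^2-1}$ satisfies $g^2-g\mu/\rho>2$;*

*(ii) $\nu=\mu$ and $\lambda\le1/2$.*

*Let $Y_A,Y_B,Y_C$ be consistent on $[0,s]$ with the same record and with $\omega\equiv1$. If $Y_B(0)\ge0\ge Y_C(0)$, then*
$$\min\{W(s)-Y_A(s),\ W(s)+Y_C(s)\}\le\nu\rho.$$

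*Proof.* See the Appendix. ∎

Set $\nu=\mu$ if $\lambda\le1/2$, and $\nu=10\mu/9$ otherwise. In both cases $\nu<1$. Suppose that
$$\bar\omega>\max\{\Phi(\nu),\ v_{\max}/r_i\}.\tag{6}$$
In our units this says that $r_i>1$ and $M_{\pm1}>\nu\rho$. Choose $h>0$ so small that every range within $h$ of $\rho$ lies in the annulus and, when used in place of $\rho$, satisfies
$$M_{\pm1}>\nu\rho+2r_oh.\tag{7}$$

*Stage 0.* Apply $\omega=1$ for time $h$. Restart the clock and let $\rho$ be the current range. If $\dot r=0$, go to Stage 2.

*Stage 1.* Let $\sigma=\operatorname{sgn}\dot r$ and keep $\omega=1$. At times $0,h,2h,\dots$, test whether every solution consistent since the restart has $J_R<M_\sigma$. At the first success, switch to $\omega=-1$ for the rest of the stage. The stage ends when $\dot r=0$.

*Stage 2.* Let $\chi$ be the product of the signs of $\dot r$ and $\omega$ just before this stage. In cycle $n=1,2,\dots$, put $u=\chi$ if $r\ge d$ at the start of the cycle, and $u=-\chi$ otherwise. Apply $\omega=u$ for time $\tau_n=\tau/\sqrt n$, then apply $\omega=-u$ until $\dot r=0$. The constant $\tau>0$ is chosen below from the range at the start of the stage.

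**Theorem 2.** *Under Assumption 1 and condition (6), this controller solves Problem 1.*

*Proof.* Stage 0 is safe because $|\dot r|\le1$. After the restart, (7) and $r_i>1$ give $\rho^2>2\nu\rho+3$, and hence $\rho>3\nu$. For $\kappa=10/9$ we have $g>1.59$ and $\mu/\rho\le0.3$, so $g^2-g\mu/\rho>2$. Thus Lemma 2 applies for either choice of $\nu$.

*Stage 1 is safe.* After a switch, the true cost $J_R$ is nonincreasing and below $M_\sigma$. Lemma 1(a) then excludes contact with the boundary.

Suppose instead that the robot reaches the boundary at time $T$ without a switch, and call its true solution $Y_A$. By Lemma 1(a) and (5),
$$W-Y_A\ge M_\sigma>\nu\rho\quad\text{on }[0,T].$$
In particular, $Y_A(0)<0$. Let $s$ be the last test time before $T$ at which some consistent solution has a nonnegative initial value. Such a time exists because $-Y_A(0)$ is consistent at time $0$.

By Lemma 2, every solution consistent on $[0,s]$ with a negative initial value has $J_R(s)\le\nu\rho$. While it remains consistent, $\dot J_R\le2r_o$. By (7), its cost stays below $M_\sigma$ up to time $\min\{s+h,T\}$. If $T\le s+h$, this contradicts Lemma 1(a) for $Y_A$. Otherwise all solutions consistent at $s+h$ have negative initial values, so the test succeeds there. This is again a contradiction.

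*Stage 1 ends and reveals the side of the target.* If it lasted forever, then $x\to0$, since $x$ is Lipschitz and $\lambda|x|\le\dot W$ is integrable. But $\omega$ is eventually constant, and $|\dot x|\ge|y|-1$ would eventually exceed $(r_i-1)/2$. This is impossible.

At a zero of $x$ we have $|y|>1$, so $\dot x$ has the sign of $\omega y$. If $\dot r$ has sign $\sigma$ just before that zero, then $x$ has sign $-\sigma$ there, and $\dot x$ has sign $\sigma$. Hence $\operatorname{sgn}y=\sigma\omega=\chi$. The same reasoning applies when Stage 1 is skipped.

*Stage 2 is safe and converges.* While $|y|\ge r_i$ and $r\le r_o$, the derivative $\dot x$ has the sign of $\omega\chi$, and
$$r_i-1\le|\dot x|\le r_o+1.$$
Integrating this and $\dot r=-vx/r$ gives constants $c_1,c_2>0$, depending only on $r_i,r_o,\lambda$, such that in cycle $n$:

- the duration lies in $[\tau_n,c_2\tau_n]$, and $|x|\le c_2\tau_n$;
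- the range changes monotonically by an amount in $[c_1\tau_n^2,c_2\tau_n^2]$;
- the range decreases if it starts at or above $d$, and increases otherwise.

Choose a closed interval $I\subset(r_i,r_o)$ whose interior contains $d$ and the starting range of the stage. Take $\tau$ so small that $d\pm c_2\tau^2$ are interior to $I$ and $(\min I)^2-c_2^2\tau^2>r_i^2$. By induction, $r\in I$ and $|y|>r_i$ throughout every cycle. Since $\sum\tau_n=\infty$, the cycles cover all future time.

The errors $e_n=|r-d|$ at the starts of the cycles satisfy
$$e_{n+1}\le\max\{e_n-c_1\tau_n^2,\ c_2\tau_n^2\}.$$
Since $\sum\tau_n^2=\infty$, the second entry is the larger one infinitely often. After any such $n$, all later errors are at most $c_2\tau_n^2$. Hence $r(t)\to d$. ∎

Theorems 1 and 2 give the following result.

**Corollary 1.** *Under Assumptions 1 and 2,*
$$\Phi(\mu)\le\omega^*\le\Phi(10\mu/9)\le\tfrac{10}9\Phi(\mu).$$
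*If $\lambda\le1/2$ or $\lambda=1$, then $\omega^*=\Phi(\mu)$.*

**Remark 2.** Under Assumption 2, $\Phi(0)$ is the threshold for a controller that measures $(x,y)$, whether or not it knows the speed. Necessity follows from Lemma 1(b) with $m=0$. For sufficiency, turn in the direction whose initial cost is $-|Y|$ until $\dot r=0$, and then use Stage 2. The excess over $\Phi(0)$ is therefore caused by missing information. As $\rho$ approaches either boundary, $\Phi(\mu)/\Phi(0)\to1+\mu$.

## IV. Analysis of Small Speed Uncertainty

The equality $\omega^*=\Phi(\mu)$ fails when $\lambda$ is close to, but below, $1$. A worse record starts with two separated intervals of possible headings, and varies its range rate to keep both plausible. After rescaling, the construction reduces to the next lemma, in which $\Theta$ is the accumulated turn.

**Lemma 3.** *Let $\Theta:[0,4]\to\mathbb R$ be 1-Lipschitz with $\Theta(0)=0$, and put*
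$$H(s)=\max\big\{3-s,\ \sqrt8,\ \min\{1+|\Theta(s)|,\,5-s\}\big\}.$$
*There is $z\in[-3,3]$ such that $Z=z+\Theta$ satisfies $|Z(4)|\le1$ and $Z^2\le H^2\le Z^2+8$ on $[0,4]$.*

*Proof.* By symmetry, assume that $\vartheta=\Theta(2)\in[0,2]$. Consider the candidates $z=-1-\vartheta,\,-1,\,1$. Consecutive candidates differ by at most $2$. The first has $Z(4)\le1$, and the last has $Z(4)\ge-1$. Hence one has $|Z(4)|\le1$, and we choose it.

If $z=\pm1$, then $|Z|\le\min\{1+|\Theta|,5-s\}$. If $z=-1-\vartheta$, then $Z(2)=-1$, so $|Z|\le3-s$ on $[0,2]$ and $|Z|\le2$ on $[2,4]$. Thus $Z^2\le H^2$.

The other inequality is immediate where $H=\sqrt8$. Elsewhere it suffices to prove $|Z|\ge H-2$, because $H\le3$ implies $H^2\le(H-2)^2+8$. If $H=3-s$, use $|Z|\ge|z|-s\ge1-s$. In the remaining case, $H\le1+|\Theta|$ and $H\le3-|s-2|$. Use $|Z|\ge|\Theta|-1$ when $z=\pm1$, and $|Z|\ge1-|s-2|$ when $z=-1-\vartheta$. ∎

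**Theorem 3.** *Fix the radii, $\rho$ and $v_{\max}$. Under Assumptions 1 and 2,*
$$\omega^*=\Phi\big((3/\sqrt8+o(1))\,\mu\big)\qquad\text{as }\lambda\to1.$$

*Proof.* If $\kappa>3/\sqrt8$, then $g^2>2$. Since $\rho>\sqrt3$ in the proof of Theorem 2, case (i) of Lemma 2 applies for all small $\mu$. That proof, with $\nu=\kappa\mu$, gives $\omega^*\le\Phi(\kappa\mu)$.

Now fix $0<\kappa<3/\sqrt8$ and consider any controller with bound $\bar\omega=\Phi(\kappa\mu)$. Choose $\sigma$ with $M_\sigma=\kappa\mu\rho$. As $\mu\to0$, the normalized radii converge to positive limits, so the estimates below are uniform in $\mu$ and in the controller.

Choose $\eta>0$ with $\kappa<3/\sqrt{8+2\eta}$, and set
$$\beta=\frac{\mu}{\sqrt{8+2\eta}},\qquad \Theta(s)=\int_0^s\omega(\beta s')\,ds'.$$
Define $H$ as in Lemma 3, extended by $H=3$ for $s<0$. On $[0,4\beta]$, generate a record by $W(0)=0$, $r^2=\rho^2+2\sigma W$, and
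$$\dot W=\sqrt{r^2-\beta^2\rho^2N(t/\beta)},\qquad N(s)=H(s-\eta/12)^2+\eta.$$
The delay allows the record and the response to be constructed successively on intervals of length $\beta\eta/12$. Since $H$ is 1-Lipschitz and at most $3$,
$$H^2+\eta/2\le N\le H^2+3\eta/2.\tag{8}$$

Take $z$ and $Z$ from Lemma 3, and solve the equation for $Y$ in (3) from $Y(0)=\beta\rho z$. On $[0,4\beta]$, each of $r,X,w$ equals $\rho+O(\beta)$. Thus the record stays in the annulus, and
$$Y(t)=\beta\rho Z(t/\beta)+O(\beta^2),\qquad W(t)=\rho t+O(\beta^2).$$
Condition (4) is equivalent to $Y^2\le\beta^2\rho^2N\le\lambda^2Y^2+\mu^2r^2$. After division by $\beta^2\rho^2$, it reads
$$Z^2+O(\beta)\le N\le Z^2+8+2\eta+O(\beta).$$
For small $\mu$, this follows from Lemma 3 and (8). Hence $Y$ defines a run.

At time $4\beta$, both costs are at least $3\beta\rho-O(\beta^2)$. Raise the speed linearly to $1$ over a further time $\beta^2$, and keep it there. During this ramp $X$ stays positive and the costs change by $O(\beta^2)$. For small $\mu$ they still exceed $\kappa\mu\rho=M_\sigma$. By Lemma 1(b), the run leaves the annulus. Therefore $\omega^*\ge\Phi(\kappa\mu)$. ∎

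**Corollary 2.** *Let Assumption 2 hold. Replace the speed bounds of Assumption 1 by $(1-\varepsilon)\hat v\le v\le\hat v$, where $0\le\varepsilon<1$. Here $\hat v(t)\in(0,v_{\max}]$ is an arbitrary continuous reading, available to the controller, with $\int_0^\infty\hat v\,dt=\infty$. The turn-rate threshold is $\Phi(0)$ for $\varepsilon=0$, and is*
$$\Phi\big((\tfrac32+o(1))\sqrt\varepsilon\big)\qquad\text{as }\varepsilon\to0.$$

*Proof.* The reading $\hat v\equiv v_{\max}$ gives Problem 1 with $\lambda=1-\varepsilon$. Conversely, in the time scale $\int_0^t\hat v/v_{\max}$, the speed lies in $[\lambda v_{\max},v_{\max}]$. Run a controller for Problem 1 in that scale. The actual turn rate is its output multiplied by $\hat v/v_{\max}\le1$. The two thresholds therefore coincide. Apply Corollary 1 and Theorem 3, using $\mu\sim\sqrt{2\varepsilon}$. ∎

The case $\varepsilon=0$ answers the question in [1] under Assumption 2, with switching control allowed.

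## V. Numerical Illustration

Take the annulus and initial range from the simulation in [1]: $r_i=0.5$ m, $r_o=1.4$ m and $\rho^2=1.7525$ m². For $v_{\max}=0.5$ m/s, Corollary 1 gives these values.

| $v_{\min}/v_{\max}$ | Threshold $\omega^*$ (rad/s) |
|---|---|
| $1$ | $\approx6.75$ |
| $0.99$ | between $7.64$ and $7.75$ |
| $0.9$ | between $9.52$ and $9.84$ |
| $0.5$ | $\approx12.27$ |

Here a speed uncertainty of 1% increases the required turn rate by more than 13%.

## VI. Conclusion and Future Remarks

Under Assumption 2, range and speed together achieve the full-state turn-rate threshold. Range alone does not if the speed is uncertain and may vary. The loss is determined exactly for $\lambda\le1/2$, and to leading order as $\lambda\to1$.

The exact threshold for $1/2<\lambda<1$ remains open, as does the general case without Assumption 2. Our controller uses noiseless range data and switches increasingly fast as it converges. It establishes what is achievable, and a practical version would need a noise analysis. A known acceleration bound could also lower the threshold.

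## Appendix

*Proof of Lemma 2.* Put $m=\nu\rho$ and suppose that both costs in the statement exceed $m$. By (5), $W-Y_A$ is nonincreasing, so it exceeds $m$ on $[0,s]$. In particular, $a=-Y_A(0)>m$. For every consistent $Y$, the inequalities $\lambda X\le w\le X_A$ at time $0$ give
$$\lambda^2Y(0)^2\ge a^2-\mu^2\rho^2.\tag{9}$$

If $\mu=0$, all consistent solutions have the same $|Y|$. But $|Y_B|$ initially increases and $|Y_A|$ initially decreases. Thus $s=0$ and $W+Y_C\le0$, a contradiction. Assume from now on that $\mu>0$.

**Case (i).** Put $\zeta=\sqrt{\kappa^2-1}$ and $y_0=\zeta\mu\rho/\lambda$. By (9), $Y_B(0)\ge y_0$ and $Y_C(0)\le-y_0$. Decrease $s$ so that $W+Y_C=m$ at $s$. Integrating $w\le X_B$ and $w\ge\lambda X_C$ gives, at that time,
$$Y_B\ge y_0+W,\qquad W\ge W_0:=\frac{\lambda(m+y_0)}{1+\lambda}.$$
Also, $\lambda X_C\le X_B$ gives $Y_B^2-\lambda^2Y_C^2\le\mu^2r^2\le\mu^2(\rho^2+2W)$. Hence
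$$F(W):=(y_0+W)^2-\lambda^2(m-W)^2-2\mu^2W\le\mu^2\rho^2.\tag{10}$$

Since $g^2>2$, we have $\zeta=(g-1/g)/2>1/3$. Since $\rho>3\nu\ge3\mu$, it follows that $y_0>\mu^2$. Therefore
$$F'(W)/2=y_0+\mu^2W+\lambda^2m-\mu^2>0\qquad(W\ge0).$$
Moreover, $1+2\lambda-\lambda^2\ge2\lambda^2$, and $W_0=\mu\rho(\lambda\kappa+\zeta)/(1+\lambda)\le\mu\rho g/2$. Expanding and using $2\zeta(\kappa+\zeta)=g^2-1$, we obtain
$$\begin{aligned}
F(W_0)&=y_0\big[2\lambda m+(1+2\lambda-\lambda^2)y_0\big]-2\mu^2W_0\\
&\ge\mu^2\rho^2\,(g^2-1-g\mu/\rho)>\mu^2\rho^2.
\end{aligned}$$
This contradicts (10).

**Case (ii).** Here $m\ge\sqrt3\rho/2$ and $\rho>2.8$. Define $b>0$ by $\lambda^2b^2\rho^2=a^2-m^2$. Applying (9) to $Y_A$ gives $b\rho\le a<\rho$. The excess $E=a-m$ satisfies
$$E=\frac{\lambda^2b^2\rho^2}{a+m}<\frac{b^2\rho}{4\sqrt3}<0.145\,b^2\rho.\tag{11}$$
We show that keeping $Y_B$ consistent forces a slowdown that uses up more than this excess.

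*Step 1: Comparison solutions.* Put $P=-Y_A$. Let $Q$ and $R$ solve $\dot Y=\sqrt{r^2-Y^2}$ from $b\rho$ and $-b\rho$, respectively. By (9) and comparison, both stay between $Y_A$ and $Y_B$, so both satisfy $X\ge w$. Also $R\ge Y_C$.

Decrease $s$ so that $W+R=m$ at $s$. On $[0,s]$ we have $W+R\le m<W+P$, and consequently
$$|R|\le P,\qquad |R|\le Q,\qquad Q\ge b\rho+W.$$
Write $P=r\sin p$, $Q=r\sin q$ and $R=r\sin c$, with angles in $(-\pi/2,\pi/2)$. With $\gamma=\dot r/r$,
$$\dot p=-1-\gamma\tan p,\qquad \dot q=1-\gamma\tan q,\qquad \dot c=1-\gamma\tan c.$$
Each of these angles $\phi$ satisfies $|\gamma|=w/r^2\le(\cos\phi)/r$. Put $\alpha=\arcsin b$ and $\Delta=q-c$, so that $\Delta(0)=2\alpha$.

*Step 2: Three estimates.* We claim that
$$\dot q-\dot p\le K\ \text{ whenever }q\ge p,\qquad \Delta(s)\ge Db,\qquad P-R\ge\ell\rho\sin\frac{p-c}2,\tag{12}$$
where $(K,D,\ell)=(2,\,1.2,\,\sqrt2)$ for outward motion and $(2.5,\,1.3,\,0.55)$ for inward motion. For the last estimate we use $P-R=2r\cos\frac{p+c}2\sin\frac{p-c}2$.

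For outward motion, $\gamma>0$, and the first estimate is immediate. The sum $p+c\ge0$ is nonincreasing, so it is at most $\pi/2$. This gives the third estimate and $c\le\pi/4$. Also $\dot c-\dot p\ge2$, so $s\le\pi/4+\alpha/2$. Next,
$$\dot\Delta=-\frac{\gamma\sin\Delta}{\cos q\cos c}\ge-\frac{\sin\Delta}{\rho\cos c}\ge-\frac{\sqrt2}{\rho}\Delta\ge-0.51\Delta.$$
The middle inequality uses $\cos c\ge1/\sqrt2$ when $c\ge0$, and $|c|\le\Delta/2$ when $c<0$. Since $\ln(\alpha/\sin\alpha)\ge\alpha^2/6$,
$$\ln\frac{\Delta(s)}{2b}\ge\frac{\alpha^2}6-0.255\alpha-0.401>-\frac12.$$
As $2e^{-1/2}>1.2$, the second estimate follows.

For inward motion, $\gamma<0$ and $\Delta$ is nondecreasing. Thus $\Delta\ge2b$, which gives the second estimate. We have $W\le Q-b\rho\le\rho-b\rho$ and $W\le R+b\rho\le m-W+b\rho$. Adding these gives $W\le2\rho/3$. Hence
$$r^2\ge\rho^2-4\rho/3,\qquad r>0.72\rho>2.$$
Each angle therefore has $|\gamma\tan\phi|\le1/2$. Since $p\ge0$, the first estimate follows. Also $\dot p\le-1/2$ and $\dot c\le3/2$, so $3p+c\le3\pi/2$. Since $c\le p$, this gives $p+c\le3\pi/4$. The third estimate follows from $1.44\cos(3\pi/8)>0.55$.

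*Step 3: The forced slowdown.* Put $G=a-P-W$. Then $G(0)=0$, $\dot G=r\cos p-w\ge0$, and
$$E=G(s)+P(s)-R(s).\tag{13}$$
Suppose that $q(s)>p(s)$. Since $q(0)\le p(0)$, there is a last time $t_1$ at which $q=p$. On $[t_1,s]$, the sum $P+Q$ is nonincreasing, and its final value is at least $P(s)+W(s)>m$. On this interval,
$$\dot G\ge r(\cos p-\cos q)=(P+Q)\tan\frac{q-p}2\ge\frac m2(q-p).$$
Integrating and using $\dot q-\dot p\le K$ gives
$$G(s)\ge k\rho\,\big(q(s)-p(s)\big)_+^2,\qquad k=\frac{\sqrt3}{8K}.\tag{14}$$
This also holds when $q(s)\le p(s)$.

Finally, let $\xi=\min\{p(s)-c(s),Db\}\in[0,1.3]$. On this interval $\sin(\xi/2)\ge0.46\xi$. Equations (12)–(14) give
$$E/\rho\ge k(Db-\xi)^2+0.46\,\ell\xi\ge kD^2b^2+(0.46\,\ell-2kD)\,\xi.$$
For both triples $(K,D,\ell)$, we have $0.46\,\ell>2kD$ and $kD^2>0.146$. Thus $E>0.146\,b^2\rho$, contradicting (11). ∎
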